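# Exact Conditions and Sharp Hölder Exponents for Continuous Selections of Convex Multiparametric Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider convex multiparametric quadratic programs (mp-QP) with a fixed constraint matrix. The right-hand side, the linear cost and the Hessian depend affinely on a parameter, which ranges over a full-dimensional polyhedron on which the problem is solvable. One explicit optimizer function is shown to be continuous at every point where any selection is continuous, and these points are characterized. If a continuous selection exists, this function is Hölder continuous on bounded sets with exponent $1/\min\{s,\rho\}$. Here $s$ is the number of parameters and $\rho$ is the largest number of strictly nested kernels of the Hessian. The exponent cannot be improved in general. For a constant Hessian, a finite test on neighboring regions decides whether a continuous selection exists, and if it does, the function has a unique polyhedral representation. For bounded parameter sets, the characterization and the exponent are extended to linear outputs of the optimizer.

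**Index Terms**—Multiparametric programming, quadratic programming, continuous selections, Hölder continuity, explicit model predictive control.

## I. INTRODUCTION

An explicit model predictive controller is obtained by solving a multiparametric quadratic program (mp-QP) off-line [1], [2]. If the program is not strictly convex, the controller has to choose among several optimizers, and it is natural to ask when the choice can be made continuously.

The stability of optimal set mappings is treated in [3]. For a fixed Hessian, upper Lipschitz continuity is studied in [4], [5] and the Aubin property in [6]. Perturbations of a positive definite Hessian are covered by [7]. Lower semicontinuity is the classical sufficient condition for a continuous selection [8]. The weaker conditions in [9], [10] are necessary, but in general not sufficient. Piecewise affine selections of piecewise polyhedral maps are studied in [11]. Han and Pang [12] obtain continuous selections beyond the lower semicontinuous case for affine variational inequalities with perturbed vector data, and also consider nonlinear extensions.

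Our starting point is the work of Spjøtvold, Tøndel and Johansen [13], see also [14]. For a constant Hessian, they give the minimum norm optimizer a unique polyhedral representation [13, Theorem 4]. They prove that it is continuous if the whole optimal set mapping is continuous [13, Theorem 5]. This hypothesis is verified in two special cases, and weaker conditions are left to further research [13, Remark 3].

We replace the hypothesis by a necessary and sufficient condition. The Hessian may also depend affinely on the parameter and change rank, provided that the problem is convex and solvable on a polyhedral parameter set.

- A single explicit selection is continuous at every point where some selection is. These are the points at which one optimizer is best, among all optimizers, for every objective in the family (Theorem 1).
- If a continuous selection exists, this selection is Hölder continuous on bounded sets with exponent $1/\min\{s,\rho\}$ (Theorem 2). The exponent is attained (Example 2).
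- For a constant Hessian, the regions and affine functions of [13] define a continuous selection whenever one exists. A finite test decides whether this is so (Theorem 3).
- If only a linear output of the optimizer must be continuous, and the parameter set is bounded, there is again an exact condition, with the same exponent (Theorem 4).

To our knowledge, the works above contain neither an exact condition that allows the Hessian to change rank nor this exponent. The proofs use conformal decompositions [15] and the exchange argument of proximity theory [16], [17], [18]. They also use the principle that a small perturbation of the objective selects optimizers that minimize the perturbation [19].

Parameter-dependent weights occur in multiobjective model predictive control [20], and the Hessian may lose rank when a weight vanishes. Linear outputs are relevant because a receding horizon controller applies only the first input of the optimal sequence.

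## II. PRELIMINARIES

### A. Problem setup

Consider

$$z^*(\theta)\triangleq\min_{x\in\mathcal P(\theta)}f(x,\theta),\qquad \mathcal P(\theta)\triangleq\{x\in\mathbb R^n\mid Ax\le b+S\theta\},\tag{1}$$

where $\theta\in\Theta\subseteq\mathbb R^s$, $s\ge1$, and

$$f(x,\theta)\triangleq\tfrac12x^TH(\theta)x+(c+F\theta)^Tx,\qquad H(\theta)\triangleq H_0+\sum_{i=1}^s\theta_iH_i,$$

with symmetric matrices $H_i$. The set of optimizers is denoted $X^*(\theta)$. A *selection* is a function $x:\Theta\to\mathbb R^n$ with $x(\theta)\in X^*(\theta)$ for all $\theta$. The following is assumed throughout.

*Assumption 1:* $\Theta$ is a full-dimensional closed convex polyhedron, and $H(\theta)\succeq0$ and $X^*(\theta)\ne\emptyset$ for all $\theta\in\Theta$.

For a constant Hessian this is the setting of [13]. Indeed, (1) is solvable exactly when it and its dual are feasible. The parameters for which this holds form a polyhedron, which can be taken as $\Theta$. No constraint qualification is imposed, and $\Theta$ and $X^*(\theta)$ may be unbounded.

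Continuity is understood relative to $\Theta$, and $\|\cdot\|$ is the Euclidean norm. The $i$th row of $A$ is $A_i$, and likewise for $S$ and for the matrices $B$ and $N$ below. The map $X^*$ is *lower semicontinuous* at $\bar\theta$ if $\operatorname{dist}(u,X^*(\theta))\to0$ as $\theta\to\bar\theta$, for every $u\in X^*(\bar\theta)$.

*Definition 1 (Ideal optimizers):* For $\theta,\eta\in\Theta$ let

$$Y(\theta,\eta)\triangleq\operatorname*{arg\,min}_{x\in X^*(\theta)}f(x,\eta),\qquad D(\theta)\triangleq\bigcap_{\eta\in\Theta}Y(\theta,\eta).\tag{2}$$

Borrowing a term from vector optimization, we call the points of $D(\theta)$ *ideal optimizers*.

Note that $Y(\theta,\theta)=X^*(\theta)$. If $\Theta$ is bounded, it suffices to intersect over its vertices, since $f$ is affine in the parameter.

*Definition 2 (Reference selection):* Fix $\theta^\circ\in\operatorname{int}\Theta$. The *reference selection* $x^\circ(\theta)$ is the point of minimum norm in $Y(\theta,\theta^\circ)$.

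Thus $x^\circ(\theta)$ is found from three successive convex QPs. Lemma 2 will show that it is well defined.

*Definition 3 (Kernel depth):* The *kernel depth* $\rho$ is the largest $k$ for which there are $\theta^1,\dots,\theta^k\in\Theta$ with

$$\ker H(\theta^1)\subsetneq\dots\subsetneq\ker H(\theta^k).$$

We put $m\triangleq\min\{s,\rho\}$.

Clearly $\rho\le n+1$, and $\rho=m=1$ if the Hessian is constant.

We will use Hoffman's bound [21]: for every matrix $N$ there is a constant $\kappa_N$ such that

$$\operatorname{dist}\big(y,\{y'\mid Ny'\le\beta\}\big)\le\kappa_N\max_j\max\{N_jy-\beta_j,0\}\tag{3}$$

for all $y$ and all $\beta$ for which the set is non-empty. Entries $\beta_j=+\infty$ may be allowed, since $N$ has finitely many submatrices.

### B. Elementary directions

Let $K$ be the intersection of $\Theta$ with a closed cube centered at $\theta^\circ$. The cube may be arbitrarily large, and the constants in the lemmas below may depend on it.

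Let $v_1,\dots,v_p$ be the vertices of $K$, and write $H(v_i)=W_i^TW_i$. Form a matrix $B$ by stacking $A$, $W_1,\dots,W_p$ and the $n\times n$ identity. We write $d'\sqsubseteq d$ if, for every row $j$, the number $B_jd'$ lies in the closed interval between $0$ and $B_jd$.

Prescribing one of the relations $B_jd\ge0$, $B_jd=0$ or $B_jd\le0$ for each row defines a polyhedral cone. This cone is pointed, since it lies in an orthant. Let $\mathcal G$ be the finite set of unit vectors on the extreme rays of all these cones. For $g\in\mathcal G$ define

$$h_g(\eta)\triangleq g^TH(\eta)g,\qquad \ell_g(\eta)\triangleq(c+F\eta)^Tg,\qquad \partial_gf(x,\eta)\triangleq g^TH(\eta)x+\ell_g(\eta).$$

All three are affine in $\eta$, and $h_g\ge0$ on $\Theta$.

*Definition 4 (Flat direction):* A direction $g\in\mathcal G$ is *flat at* $\eta\in\Theta$ if $h_g(\eta)=\ell_g(\eta)=0$.

In that case $H(\eta)g=0$, so $f(\cdot,\eta)$ is invariant under translations along $g$.

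The next lemma adapts the technique of [15]–[18] to problem (1).

**Lemma 1:** There is a constant $\kappa\ge1$ such that the following hold for all $g\in\mathcal G$, $t>0$ and $\theta,\bar\theta,\eta\in K$.

(i) Every $d\ne0$ is a sum of at most $n$ terms $t_kg_k\sqsubseteq d$ with $t_k>0$ and $g_k\in\mathcal G$. In particular, if $\|d\|\ge nt$, then $tg'\sqsubseteq d$ for some $g'\in\mathcal G$.

(ii) If $tg\sqsubseteq x-u$, then

$$g^Tx\ge g^Tu+t,\tag{4}$$

$$\partial_gf(x,\eta)\ge\partial_gf(u+tg,\eta)=\partial_gf(u,\eta)+t\,h_g(\eta).\tag{5}$$

If also $\partial_gf(u,\eta)\ge0\ge\partial_gf(x,\eta)$, then $g$ is flat at $\eta$.

(iii) Let $u\in\mathcal P(\bar\theta)$, $x\in\mathcal P(\theta)$, $tg\sqsubseteq x-u$ and $t>\kappa\|\theta-\bar\theta\|$. Then $u+\varepsilon g\in\mathcal P(\bar\theta)$ and $x-\varepsilon g\in\mathcal P(\theta)$ for all small $\varepsilon>0$.

(iv) We have $\|H(\eta)g\|\le\kappa h_g(\eta)$. Moreover, $\ker H(\eta)$ is spanned by the $g'\in\mathcal G$ with $h_{g'}(\eta)=0$.

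*Proof:* (i) Apply Carathéodory's theorem in the cone given by the signs of $Bd$.

(ii) For every row, $(B_jg)B_j(x-u)\ge t(B_jg)^2$. Summing over the rows of the identity gives (4). Summing over the rows of $W_i$ gives (5) at $\eta=v_i$, and convex combinations give it on $K$. Under the additional hypothesis, both terms on the right of (5) vanish. Hence $H(\eta)g=0$ and $\ell_g(\eta)=0$.

(iii) Take $\kappa\ge\|S_i\|/|A_ig|$ whenever $A_ig\ne0$. If $A_ig>0$, then

$$A_iu\le A_ix-tA_ig<b_i+S_i\theta-\|S_i\|\,\|\theta-\bar\theta\|\le b_i+S_i\bar\theta.$$

Similarly, if $A_ig<0$, then $A_ix\le A_iu+tA_ig<b_i+S_i\theta$. So no active constraint blocks either move.

(iv) At a vertex, $h_g(v_i)=0$ implies $H(v_i)g=0$. The inequality therefore holds at all vertices for large $\kappa$, and on $K$ by convexity. If $H(\eta)d=0$, each term in (i) satisfies $0=g_k^TH(\eta)d\ge t_kh_{g_k}(\eta)$ by (5). This gives the last claim. ∎

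## III. CONVEX MP-QP WITH A SECONDARY OBJECTIVE

### A. Secondary optimal sets

**Lemma 2:** There is a constant $M$ such that the following hold for all $\theta,\eta\in K$.

(i) $Y(\theta,\eta)$ contains a point of norm at most $M$.

(ii) $Y(\theta,\eta)=\mathcal P(\theta)\cap(u+V)$ for any $u\in Y(\theta,\eta)$, where $V$ is spanned by the directions that are flat at both $\theta$ and $\eta$.

In particular, the sets $Y(\theta,\eta)$ are polyhedra that can be described using finitely many constraint matrices.

*Proof:* (i) Choose $u_i\in X^*(v_i)$ and let $M_0\triangleq\max_i\|u_i\|$. A suitable convex combination $u$ of the $u_i$ lies in $\mathcal P(\theta)$, and $\|u\|\le M_0$.

Suppose that $g\in\mathcal G$ satisfies $Ag\le0$. Optimality gives $\partial_gf(u_i,v_i)\ge0$. By Lemma 1(iv), $\ell_g\ge-\kappa M_0h_g$ at the vertices, and hence on $K$. Consequently,

$$\partial_gf(u,\zeta)\ge-2\kappa M_0h_g(\zeta)\quad\text{for all }\zeta\in K.\tag{6}$$

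Choose $T>2\kappa M_0$ so large that $TA_ig>b_i+S_i\zeta+\|A_i\|M_0$ whenever $g\in\mathcal G$, $A_ig>0$ and $\zeta\in K$. Put $M\triangleq M_0+nT$.

Let $x\in\mathcal P(\theta)$ with $\|x\|>M$, and take $g$ with $Tg\sqsubseteq x-u$. The choice of $T$ forces $Ag\le0$. By (4)–(6),

$$g^Tx>0,\qquad \partial_gf(x,\zeta)\ge(T-2\kappa M_0)h_g(\zeta)\quad\text{for all }\zeta\in K.$$

For small $\varepsilon>0$, the point $x-\varepsilon g$ is feasible by Lemma 1(iii), and it has smaller norm than $x$. Also,

$$f(x-\varepsilon g,\zeta)-f(x,\zeta)=-\varepsilon\,\partial_gf(x,\zeta)+\tfrac12\varepsilon^2h_g(\zeta)\le0\quad\text{for all }\zeta\in K.$$

Hence, for every $x'\in X^*(\theta)$, the minimum norm point of the closed convex set

$$\{x\in\mathcal P(\theta)\mid f(x,\zeta)\le f(x',\zeta)\text{ for all }\zeta\in K\}\subseteq X^*(\theta)$$

has norm at most $M$. The infimum of $f(\cdot,\eta)$ over $X^*(\theta)$ thus equals its minimum over the compact set $\{x\in X^*(\theta)\mid\|x\|\le M\}$.

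(ii) Both objectives are invariant along $V$, which gives the inclusion $\supseteq$. Conversely, let $x\in Y(\theta,\eta)$ and let $tg$ be a term in the decomposition of $x-u$. By Lemma 1(iii), $u+\varepsilon g$ and $x-\varepsilon g$ are feasible for small $\varepsilon>0$. Optimality and Lemma 1(ii) show that $g$ is flat at $\theta$. The two points are therefore in $X^*(\theta)$, and the same argument shows that $g$ is flat at $\eta$. Thus $x-u\in V$. ∎

**Lemma 3:** If $D(\theta)\ne\emptyset$, then $D(\theta)=Y(\theta,\eta)$ for every $\eta\in\operatorname{int}\Theta$.

*Proof:* Let $u\in D(\theta)$ and $x\in Y(\theta,\eta)$. The affine function $f(x,\cdot)-f(u,\cdot)$ is nonnegative on $\Theta$ and vanishes at an interior point. It is therefore identically zero, so $x\in D(\theta)$. ∎

The following is a version, with a moving right-hand side, of the selection principle of [19].

**Lemma 4:** Let $\theta^k\to\bar\theta$ in $\Theta$, $x^k\in X^*(\theta^k)$ and $x^k\to u$. Then $u\in X^*(\bar\theta)$. If $\theta^k=\bar\theta+t_k(\eta-\bar\theta)$ with $\eta\in\Theta$ and $t_k\downarrow0$, then $u\in Y(\bar\theta,\eta)$.

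*Proof:* Clearly $u\in\mathcal P(\bar\theta)$. Let $w\in\mathcal P(\bar\theta)$ and $d\triangleq w-u$. A constraint that is active at $u$ has $A_id\le0$, and every other constraint is strict at $u+d/2$. Hence $x^k+d/2\in\mathcal P(\theta^k)$ for large $k$, and

$$d^T\nabla_xf(x^k,\theta^k)\ge0.\tag{7}$$

In the limit $d^T\nabla_xf(u,\bar\theta)\ge0$. Since $w$ was arbitrary, $u\in X^*(\bar\theta)$.

For the second claim, take $w\in X^*(\bar\theta)$. Then $f(\cdot,\bar\theta)$ is constant between $u$ and $w$, so $H(\bar\theta)d=0$ and $(c+F\bar\theta)^Td=0$. The left side of (7) is therefore $t_kd^T\nabla_xf(x^k,\eta)$. Dividing by $t_k$ and passing to the limit gives $d^T\nabla_xf(u,\eta)\ge0$. By convexity, $f(w,\eta)\ge f(u,\eta)$. ∎

### B. A uniform perturbation estimate

*Definition 5 (Uniform direction):* A direction $g\in\mathcal G$ is *uniform* if there is a function $\varphi$ such that $\partial_gf(x,\eta)=h_g(\eta)\varphi(x)$ for all $x$ and $\eta$.

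If $g$ is not uniform and $h_g\not\equiv0$, then

$$\dim\{\eta\in K\mid g\text{ is flat at }\eta\}\le s-2,\tag{8}$$

where $\dim\emptyset=-1$. Otherwise the affine hull of this set would be the hyperplane $h_g=0$. Each affine function $\partial_gf(x,\cdot)$ would vanish on that hyperplane, and so be a multiple of $h_g$.

*Definition 6 (Separated parameter):* Let $0<r\le\tau\le1$. A point $\bar\theta\in K$ is *$(r,\tau)$-separated* if every $g\in\mathcal G$ satisfies the following.

(a) If $h_g(\bar\theta)=0$, then $\ell_g(\bar\theta)=0$ or $|\ell_g(\bar\theta)|>r$.

(b) If $h_g(\bar\theta)>0$, then $g$ is uniform or $h_g(\bar\theta)+|\ell_g(\bar\theta)|>r/\tau$.

Lemma 5 bounds the motion of optimizers near a separated parameter. Lemma 6 finds such a parameter near any given one.

**Lemma 5:** For every $M'\ge0$ there is a constant $a\ge1$ with the following property. Let $\bar\theta$ be $(r,\tau)$-separated, let $\theta\in K$ with $\|\theta-\bar\theta\|\le r/a$, and let $u\in Y(\bar\theta,\theta)$ with $\|u\|\le M'$. Then

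(i) $\operatorname{dist}(u,X^*(\theta))\le n\tau$;

(ii) if $u=x^\circ(\bar\theta)$, then $\|x^\circ(\theta)-u\|\le n\tau$.

*Proof:* Let $\Lambda$ be a common Lipschitz constant of the affine functions $\partial_gf(w,\cdot)$ with $g\in\mathcal G$ and $\|w\|\le M'+1$. Put

$$a\triangleq1+\kappa+(1+\kappa M')\Lambda.$$

For (i), let $x$ be the point of $X^*(\theta)$ nearest to $u$. For (ii), let $x=x^\circ(\theta)$. Suppose that $\|x-u\|>n\tau$, and take $g\in\mathcal G$ with $\tau g\sqsubseteq x-u$. Below, $\varepsilon>0$ is sufficiently small.

Since $\kappa\|\theta-\bar\theta\|<\tau$, Lemma 1(iii) gives $u+\varepsilon g\in\mathcal P(\bar\theta)$ and $x-\varepsilon g\in\mathcal P(\theta)$. By optimality and (5),

$$\sigma\triangleq\partial_gf(u,\bar\theta)\ge0\ge\partial_gf(x,\theta)\ge\partial_gf(u+\tau g,\theta).\tag{9}$$

It follows that

$$\sigma+\tau h_g(\bar\theta)=\partial_gf(u+\tau g,\bar\theta)\le\frac{\Lambda r}{a}\le\frac{r}{1+\kappa M'}.\tag{10}$$

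We derive a contradiction in each of three cases.

*Case 1: $h_g(\bar\theta)>0$ and $g$ is not uniform.* Lemma 1(iv) gives $|\ell_g(\bar\theta)|\le\sigma+\kappa M'h_g(\bar\theta)$. By (10) and $\tau\le1$,

$$h_g(\bar\theta)+|\ell_g(\bar\theta)|\le\frac{1+\kappa M'}{\tau}\big(\sigma+\tau h_g(\bar\theta)\big)\le\frac r\tau.$$

This contradicts Definition 6(b).

*Case 2: $h_g(\bar\theta)>0$ and $g$ is uniform.* The left side of (10) is positive, so $\varphi(u+\tau g)>0$. Then (9) forces $h_g(\theta)=0$. By uniformity, $g$ is flat at $\theta$, and hence $x-\varepsilon g\in X^*(\theta)$.

In (i), this point is closer to $u$ than $x$ is, by (4), which is a contradiction. In (ii), note that $h_g(\theta^\circ)>0$, because $h_g$ is affine, nonnegative on $\Theta$ and not identically zero. Thus

$$\partial_gf(x,\theta^\circ)\ge h_g(\theta^\circ)\varphi(u+\tau g)>0,$$

which contradicts $x\in Y(\theta,\theta^\circ)$.

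*Case 3: $h_g(\bar\theta)=0$.* Here $\ell_g(\bar\theta)=\sigma\in[0,r]$. By Definition 6(a), $g$ is flat at $\bar\theta$, so $u+\varepsilon g\in X^*(\bar\theta)$. Since $u\in Y(\bar\theta,\theta)$, we get $\partial_gf(u,\theta)\ge0$. By (9) and Lemma 1(ii), $g$ is flat at $\theta$, so $x-\varepsilon g\in X^*(\theta)$. In (i), this again contradicts the choice of $x$.

In (ii), the definition of $x^\circ$ now gives $\partial_gf(u,\theta^\circ)\ge0\ge\partial_gf(x,\theta^\circ)$, so $g$ is also flat at $\theta^\circ$. Hence

$$u+\varepsilon g\in Y(\bar\theta,\theta^\circ),\qquad x-\varepsilon g\in Y(\theta,\theta^\circ).$$

As $u$ and $x$ have minimum norm in these sets, $g^Tu\ge0\ge g^Tx$. This contradicts (4). ∎

**Lemma 6:** For every $a\ge1$ there is a constant $\lambda>0$ with the following property. Let $\theta\in K$, $0<\delta\le\lambda^{-m}$ and $\tau\triangleq\lambda\delta^{1/m}$. Then there are $r\in(0,\tau]$ and an $(r,\tau)$-separated point $\bar\theta\in K$ such that

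$$\|\theta-\bar\theta\|+\delta\le r/a.\tag{11}$$

*Proof:* Let $\mathcal F$ be the finite family of all functions $h_g$ and $\ell_g$. There are constants $e_0\in(0,1]$ and $\kappa_1$ with the following property:

(∗) If all members of a subfamily of $\mathcal F$ have absolute value at most $e\le e_0$ at $\eta\in K$, then they have a common zero in $K$ within distance $\kappa_1e$ of $\eta$.

Indeed, if a subfamily has no common zero in $K$, the largest absolute value of its members has a positive minimum on $K$. Take $e_0$ below all these minima, and apply (3) to the other subfamilies.

Put $\Gamma\triangleq1+a\kappa_1$, and choose $\lambda$ with $a\Gamma^s\lambda^{-m}\le e_0$. Start from $\bar\theta=\theta$ and $r=a\delta$. As long as a condition in Definition 6 fails for some $g$, perform the corresponding step.

- *Step (a).* Apply (∗) at $\bar\theta$, with $e=r$, to $\ell_g$ and all members of $\mathcal F$ that vanish at $\bar\theta$. Move $\bar\theta$ to the common zero, and replace $r$ by $\Gamma r$.
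- *Step (b).* Apply (∗) at $\bar\theta$, with $e=r/\tau$, to $h_g$, $\ell_g$ and all members of $\mathcal F$ that vanish at $\bar\theta$. Move $\bar\theta$ to the common zero, and replace $r$ by $\Gamma r/\tau$.

Since $\tau\le1$, both steps preserve (11), and both can be performed if $r/\tau\le e_0$.

Consider any sequence of steps performed so far. Let $Z$ be the set of points of $K$ at which all members of $\mathcal F$ that vanish at the current $\bar\theta$ also vanish. This is a non-empty polytope. Each step keeps the old equations and adds one that failed at a point of $Z$, so it lowers $\dim Z$. There are thus at most $s$ steps.

By (8), $\dim Z\le s-2$ after the first step of type (b). So at most $s-1$ steps are of that type. By Lemma 1(iv), $\ker H(\bar\theta)$ contains its predecessor after every step, and it grows strictly in a step of type (b). So at most $\rho-1$ steps are of that type. Altogether at most $m-1$ steps are of type (b), and at every stage

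$$\frac r\tau\le\frac{a\delta\,\Gamma^s}{\tau^m}=a\Gamma^s\lambda^{-m}\le e_0\le1.$$

A required step can therefore always be performed. The process stops after at most $s$ steps, at an $(r,\tau)$-separated point. ∎

## IV. ON THE EXISTENCE AND REGULARITY OF CONTINUOUS SELECTIONS

**Theorem 1 (Continuity at a point):** Under Assumption 1, for every $\bar\theta\in\Theta$,

$$D(\bar\theta)=\{u\mid\operatorname{dist}(u,X^*(\theta))\to0\text{ as }\theta\to\bar\theta\text{ in }\Theta\}.\tag{12}$$

Moreover, the following are equivalent.

(i) Some selection is continuous at $\bar\theta$.

(ii) $D(\bar\theta)\ne\emptyset$.

(iii) There is a constant $L$ such that $\|x^\circ(\theta)-x^\circ(\bar\theta)\|\le L\|\theta-\bar\theta\|$ for all $\theta\in\Theta$ near $\bar\theta$.

*Proof:* Apply Lemma 4 along the segment from $\bar\theta$ to each $\eta\in\Theta$. This gives the inclusion $\supseteq$ in (12), and with it (i)⇒(ii). The implication (iii)⇒(i) is immediate.

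For the remaining claims, choose $K$ to be a neighborhood of $\bar\theta$ in $\Theta$. Let $u\in D(\bar\theta)$, and take $a$ from Lemma 5 with $M'=\|u\|$. Let $\mu\in(0,1]$ be smaller than all nonzero numbers among the $h_g(\bar\theta)$ and $|\ell_g(\bar\theta)|$. For $\theta\in K$ with $0<\|\theta-\bar\theta\|\le\mu/a$, put

$$r\triangleq a\|\theta-\bar\theta\|,\qquad\tau\triangleq r/\mu.$$

Then $\bar\theta$ is $(r,\tau)$-separated and $u\in Y(\bar\theta,\theta)$. Lemma 5(i) gives

$$\operatorname{dist}(u,X^*(\theta))\le(na/\mu)\|\theta-\bar\theta\|,$$

which completes the proof of (12). If (ii) holds, Lemma 3 allows the choice $u=x^\circ(\bar\theta)$, and Lemma 5(ii) gives (iii). ∎

Thus every discontinuity of $x^\circ$ is a discontinuity of every selection.

**Corollary 1:** The map $X^*$ is lower semicontinuous at $\theta$ if and only if $D(\theta)=X^*(\theta)$. For $\theta\in\operatorname{int}\Theta$, this is equivalent to $D(\theta)\ne\emptyset$. For a constant Hessian and any $\theta\in\Theta$, it is equivalent to $F^Tx$ being constant on $X^*(\theta)$.

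*Proof:* The first claim follows from (12), and the second from Lemma 3 with $\eta=\theta$. For a constant Hessian,

$$f(x,\eta)=z^*(\theta)+(\eta-\theta)^TF^Tx\quad\text{for }x\in X^*(\theta).\tag{13}$$

The vectors $\eta-\theta$ with $\eta\in\Theta$ span $\mathbb R^s$, which gives the third claim. ∎

**Theorem 2 (Continuous selections):** Under Assumption 1, the following are equivalent.

(i) Problem (1) has a continuous selection.

(ii) $D(\theta)\ne\emptyset$ for all $\theta\in\Theta$.

(iii) On every bounded subset of $\Theta$ there is a constant $L$ such that

$$\|x^\circ(\theta)-x^\circ(\theta')\|\le L\|\theta-\theta'\|^{1/\min\{s,\rho\}}.\tag{14}$$

If they hold, $x^\circ$ does not depend on $\theta^\circ$. It is then the unique continuous extension to $\Theta$ of the minimum norm optimizer on $\operatorname{int}\Theta$.

*Proof:* Theorem 1 gives (i)⇒(ii), and (iii)⇒(i) is immediate.

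Assume (ii), and let $K$ contain the given bounded set. By Lemmas 2 and 3, $\|x^\circ(\theta)\|\le M$ and $x^\circ(\theta)\in D(\theta)$ on $K$. Take $a$ from Lemma 5 with $M'=M$, and then $\lambda$ from Lemma 6.

Let $\theta,\theta'\in K$ and $\delta\triangleq\|\theta-\theta'\|>0$. If $\delta\le\lambda^{-m}$, Lemma 6 gives an $(r,\tau)$-separated point $\bar\theta$ within distance $r/a$ of both $\theta$ and $\theta'$. Since $x^\circ(\bar\theta)$ is ideal, Lemma 5(ii) applies to both, and

$$\|x^\circ(\theta)-x^\circ(\theta')\|\le2n\tau=2n\lambda\delta^{1/m}.$$

If $\delta>\lambda^{-m}$, the left side is at most $2M\le2M\lambda\delta^{1/m}$. This proves (iii).

By Lemma 3, $x^\circ(\theta)$ is the minimum norm point of $D(\theta)$. This set does not involve $\theta^\circ$, and it equals $X^*(\theta)$ on $\operatorname{int}\Theta$. ∎

*Remark 1:* If $X^*$ is continuous, then $D=X^*$ by Corollary 1, and $x^\circ$ is the minimum norm optimizer on all of $\Theta$. Theorem 2 therefore contains [13, Theorem 5].

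*Remark 2:* If there is only one parameter, or if the Hessian has constant rank on $\Theta$, then $m=1$. The existence of a continuous selection then implies that $x^\circ$ is locally Lipschitz.

## V. POLYHEDRAL REPRESENTATION FOR A CONSTANT HESSIAN

In this section $H(\theta)=H$. We use the following form of [13, Theorem 4], see also [14]. The minimum norm method produces full-dimensional closed convex polyhedra $R_1,\dots,R_J$ and affine functions $x_1,\dots,x_J$, uniquely determined by the problem data. The polyhedra cover $\Theta$ and have disjoint interiors. For $\theta\in\operatorname{int}R_j$, the point $x_j(\theta)$ has minimum norm in $X^*(\theta)$.

By Lemma 4, $x_j(\theta)\in X^*(\theta)$ on all of $R_j$.

**Theorem 3 (Unique representation and finite test):** Under Assumption 1 with a constant Hessian, the following are equivalent.

(i) Problem (1) has a continuous selection.

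(ii) $F^Tx$ is constant on $X^*(\theta)$ for each $\theta\in\operatorname{int}\Theta$.

(iii) $F^Tx_i=F^Tx_j$ on $R_i\cap R_j$ whenever $\dim(R_i\cap R_j)=s-1$.

(iv) For every $j$, $x^\circ=x_j$ on the whole closed region $R_j$.

If they hold, $x^\circ$ is piecewise affine and globally Lipschitz.

*Proof:* (i)⇒(iv): By Theorem 2, $x^\circ$ is continuous and agrees with $x_j$ on $\operatorname{int}R_j$.

(iv)⇒(i): The function $x^\circ$ is affine on each of finitely many closed polyhedra covering the convex set $\Theta$. It is therefore continuous and globally Lipschitz.

(i)⇒(ii): This follows from Theorem 1 and Corollary 1.

(ii)⇒(iii): A hyperplane separates $R_i$ from $R_j$, and it must be the affine hull of $R_i\cap R_j$. It does not support $\Theta$, since $\Theta$ has points strictly on both sides of it. Hence interior points of $\Theta$ are dense in $R_i\cap R_j$. The identity holds at these points by (ii), and at the others by continuity.

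(iii)⇒(i): Fix $\theta\in\Theta$ and an open ball $U$ around it that meets only regions containing $\theta$. Let $R_i$ and $R_j$ be two such regions. A generic segment from $U\cap\operatorname{int}R_i$ to $U\cap\operatorname{int}R_j$ avoids all intersections of two regions that have dimension at most $s-2$. Following it gives a chain of regions from $R_i$ to $R_j$ in which consecutive regions have an $(s-1)$-dimensional intersection. All regions in the chain contain $\theta$, so

$$F^Tx_i(\theta)=F^Tx_j(\theta).\tag{15}$$

Now fix $R_i\ni\theta$ and let $\eta\in\Theta$. Some region $R_j$ contains the points $\theta+t_k(\eta-\theta)$ for a sequence $t_k\downarrow0$. Lemma 4 gives $x_j(\theta)\in Y(\theta,\eta)$. By (13) and (15), $x_i(\theta)\in Y(\theta,\eta)$ as well. Hence $x_i(\theta)\in D(\theta)$, and Theorem 2 applies. ∎

*Remark 3:* The difference $d$ of two optimizers satisfies $Hd=0$ and $(c+F\theta)^Td=0$. A continuous selection therefore exists if, for every $\theta\in\operatorname{int}\Theta$, these two equations imply $F^Td=0$. This includes both cases of [13, Corollary 3].

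## VI. CONTINUOUS SELECTION OF LINEAR OUTPUTS

Let $C$ be a matrix with $n$ columns. An *output selection* is a function $y$ on $\Theta$ with $y(\theta)\in CX^*(\theta)$. It can be continuous even when no selection of $X^*$ is. Define

$$D_C(\theta)\triangleq\bigcap_{\eta\in\Theta}CY(\theta,\eta).$$

**Theorem 4 (Output selections):** Let Assumption 1 hold, and let $\Theta$ be bounded. The following are equivalent.

(i) A continuous output selection exists.

(ii) $D_C(\theta)\ne\emptyset$ for all $\theta\in\Theta$.

(iii) There is an output selection that is Hölder continuous with exponent $1/\min\{s,\rho\}$.

For a constant Hessian, the output selection in (iii) can be chosen piecewise affine.

*Proof:* Take $K=\Theta$. We first note that there is a constant $\kappa_2$ such that every $y\in CY(\theta,\eta)$ can be written as

$$y=Cu,\qquad u\in Y(\theta,\eta),\qquad\|u\|\le\kappa_2(1+\|y\|).\tag{16}$$

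To see this, apply (3) to the system $u\in Y(\theta,\eta)$, $Cu=y$, at a point of $Y(\theta,\eta)$ of norm at most $M$. By Lemma 2, only finitely many matrices occur.

(i)⇒(ii): Let $y$ be a continuous output selection, and put $\theta^k\triangleq\theta+(\eta-\theta)/k$. By (16), there is a bounded sequence $x^k\in X^*(\theta^k)$ with $Cx^k=y(\theta^k)$. Any cluster point lies in $Y(\theta,\eta)$ by Lemma 4. Hence $y(\theta)\in CY(\theta,\eta)$ for every $\eta$.

The implication (iii)⇒(i) is immediate. We prove (ii)⇒(iii) in three steps.

*Step 1: Bounded points of $D_C$.* By Lemma 2 and Fourier–Motzkin elimination, there is a single matrix $N$ such that

$$CY(\theta,\eta)=\{y\mid Ny\le\beta(\theta,\eta)\},\qquad\beta_j(\theta,\eta)\triangleq\sup_{x\in Y(\theta,\eta)}N_jCx,$$

for all $\theta,\eta\in\Theta$. The values $\beta_j$ may be $+\infty$, and they are at least $-\|N_jC\|M$. The non-empty set $D_C(\theta)$ is described by $N$ with right-hand side $\inf_\eta\beta(\theta,\eta)$.

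Applying (3) at the origin gives points $\bar y(\theta)\in D_C(\theta)$ that are bounded uniformly in $\theta$. By (16), there is a constant $M'$ such that, for all $\theta$ and $\eta$, we have $\bar y(\theta)=Cu$ for some $u\in Y(\theta,\eta)$ with $\|u\|\le M'$.

*Step 2: A common approximate output.* We claim that there is a constant $L_0$ such that, for all $\theta\in\Theta$ and $\delta\ge0$, some $y$ satisfies

$$\operatorname{dist}(y,CX^*(\eta))\le L_0\delta^{1/m}\quad\text{for all }\eta\in\Theta\text{ with }\|\eta-\theta\|\le\delta.\tag{17}$$

Take $a$ from Lemma 5 for this $M'$, and $\lambda$ from Lemma 6. For $0<\delta\le\lambda^{-m}$, let $\bar\theta$ be given by Lemma 6 and put $y=\bar y(\bar\theta)$. For each $\eta$ in (17), apply Lemma 5(i) to the preimage $u\in Y(\bar\theta,\eta)$ from Step 1. This gives the bound $\|C\|n\lambda\delta^{1/m}$.

For $\delta>\lambda^{-m}$, take $y=0$, which gives the bound $\|C\|M\le\|C\|M\lambda\delta^{1/m}$. For $\delta=0$, take any $y\in CX^*(\theta)$.

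*Step 3: Tightening the right-hand side.* Write $\beta(\eta)\triangleq\beta(\eta,\eta)$, and delete the rows of $N$ for which $\beta_j(\eta)=+\infty$ for all $\eta$. Using the envelope of McShane [22], define for $L>0$

$$\gamma_j(\theta)\triangleq\inf_{\eta\in\Theta}\big\{\beta_j(\eta)+L\|\theta-\eta\|_1^{1/m}\big\}.\tag{18}$$

Each $\gamma_j$ is finite and Hölder continuous with exponent $1/m$, and $\gamma_j\le\beta_j$. Hence

$$E(\theta)\triangleq\{y\mid Ny\le\gamma(\theta)\}\subseteq CX^*(\theta).$$

We show that $E(\theta)\ne\emptyset$ for all $\theta$ if $L$ is large. By Farkas' lemma, it suffices to prove $w^T\gamma(\theta)\ge0$ for each of the finitely many generators $w$ of the cone $\{w\ge0\mid N^Tw=0\}$. Scale $w$ so that its positive entries are at least one.

Choose arbitrary points $\eta^j\in\Theta$ for the indices with $w_j>0$. Let $\delta\triangleq\max_j\|\theta-\eta^j\|$, and take $y$ from (17). Then $\beta_j(\eta^j)\ge N_jy-\|N_j\|L_0\delta^{1/m}$. Since $w^TNy=0$ and $\|\cdot\|_1\ge\|\cdot\|$,

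$$\sum_{j:\,w_j>0}w_j\big(\beta_j(\eta^j)+L\|\theta-\eta^j\|_1^{1/m}\big)\ge\Big(L-L_0\sum_jw_j\|N_j\|\Big)\delta^{1/m}.$$

Choose $L$ so that the right side is nonnegative for every generator. Taking the infimum over the $\eta^j$ gives $w^T\gamma(\theta)\ge0$.

Let $y(\theta)$ be the minimum norm point of $E(\theta)$. The optimizer of a strictly convex QP is a continuous piecewise affine function of the right-hand side, on the convex set of feasible right-hand sides [1]. In particular it is Lipschitz. Composing it with $\gamma$ proves (iii).

Finally, let the Hessian be constant, so that $m=1$. By the Karush–Kuhn–Tucker conditions, the graph of $X^*$ is a finite union of polyhedra. The graph of $\gamma$ is defined from it by linear inequalities, Boolean operations and quantifiers. By Fourier–Motzkin elimination, that graph is a finite union of sets given by strict and non-strict linear inequalities. Since $\gamma$ is continuous, it is piecewise affine, and so is $y$. ∎

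## VII. EXAMPLES

*Example 1 (Continuity of $X^*$ is not necessary):* Minimize $\theta x$ subject to $|x|\le1$, with $\Theta=[0,1]$. Then $X^*(0)=[-1,1]$ and $X^*(\theta)=\{-1\}$ for $\theta>0$. The hypothesis of [13, Theorem 5] fails, and the pointwise minimum norm optimizer jumps at $0$. However, $D(0)=\{-1\}$ and $x^\circ\equiv-1$.

*Example 2 (The exponent is sharp):* Let $m\ge2$ and

$$\Theta=\{\theta\in\mathbb R^m\mid1\ge\theta_1\ge\dots\ge\theta_m\ge0\}.$$

Consider

$$\min\Big\{\sum_{i=1}^{m-1}\big(\tfrac12\theta_ix_i^2-\theta_{i+1}x_i\big)\ \Big|\ \theta_1\ge x_1\ge\dots\ge x_{m-1}\ge0\Big\}.$$

Here $s=\rho=m$ and $n=m-1$.

The optimizer is always unique. If $\theta_1=0$, the feasible set is a point. If $\theta_{m-1}>0$, the objective is strictly convex. Otherwise $\theta_k>0=\theta_{k+1}$ for some $k\le m-2$. Every optimizer then has $x_k=\dots=x_{m-1}=0$, and the objective is strictly convex in the remaining variables. By Theorem 2, the optimizer is continuous.

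For $0<t\le1$, take

$$\theta=(t,t^2,\dots,t^{m-1},t^m),\qquad\theta'=(t,t^2,\dots,t^{m-1},0).$$

The unconstrained minimizers are $(t,\dots,t,t)$ and $(t,\dots,t,0)$, and both are feasible. Their distance is $t=\|\theta-\theta'\|^{1/m}$. Hence no selection is Hölder continuous with an exponent larger than $1/m$.

Unused parameters, and variables fixed at zero, can be appended to this example. Since $\rho\le n+1$, the best exponent valid for all problems with $n$ variables and $s$ parameters is exactly $1/\min\{s,n+1\}$. For $s=1$, its optimality is shown by the constraint $x_1=\theta$.

*Example 3 (Polyhedrality of $\Theta$ cannot be dropped):* Let $\Theta=\{\theta\in\mathbb R^2\mid\theta_1^2\le\theta_2\le1\}$, and minimize

$$\tfrac12x_1^2+\theta_1x_1x_2+\tfrac12\theta_2x_2^2\quad\text{subject to }x_1=\theta_1.$$

The set $\Theta$ is compact and convex, and all other parts of Assumption 1 hold. For $\theta\ne0$ the optimizer is unique, with $x_2=-\theta_1^2/\theta_2$. At $\theta=0$ the origin is an ideal optimizer. Thus $D(\theta)\ne\emptyset$ everywhere. Yet $x_2=-1$ along $\theta_2=\theta_1^2>0$, while $x_2=0$ along $\theta_1=0$, $\theta_2>0$. No selection is continuous at $0$.

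*Example 4 (Only an output can be continuous):* Minimize $\theta x_2$ subject to $|x_2|\le1$ and $0\le x_1-x_2\le2$, with $\Theta=[-1,1]$. The component $x_2$ must jump at $\theta=0$. The first component of the minimum norm optimizer also jumps, from $1$ for $\theta<0$ to $0$ for $\theta>0$. Nevertheless, $y\equiv1$ is an output selection for $C=[1\ \ 0]$. The construction in Theorem 4 can therefore not be replaced by applying $C$ to the minimum norm optimizer.

## VIII. CONCLUSIONS

Under Assumption 1, a convex mp-QP has a continuous selection exactly when it has an ideal optimizer at every parameter. One such selection is obtained by breaking ties first with the objective at a fixed interior parameter and then with the norm. It is Hölder continuous on bounded sets with the sharp exponent $1/\min\{s,\rho\}$. When no continuous selection exists, the same rule has only unavoidable discontinuities.

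For a constant Hessian, existence is decided by comparing $F^Tx$ across neighboring regions, and the continuous selection is represented on the unique minimum norm partition. On bounded parameter sets, the criterion and the exponent extend to linear outputs.
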